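# A Superlinearly Convergent Derivative-Free Trust Region Algorithm Based on the Radial Functions $r^\beta$, $3\le\beta<4$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the local convergence of derivative-free methods whose models are interpolants with radial function $r^\beta$ and a linear tail. These models do not reproduce quadratics. We show that for $3<\beta<4$ they nevertheless yield superlinear steps near a nondegenerate minimizer with Lipschitz Hessian. The requirements are that no point be discarded, that the distances from the evaluated points to the minimizer be square summable, that $n+1$ nearby points be well poised, and that the trust region contain the minimizer. The same holds for the cubic if some of the points straddle the minimizer; without this, convergence can be merely linear. For $2<\beta<3$ and for the thin-plate spline, the underlying gradient estimate is false. We also give a trust region algorithm, safeguarded by polling, that uses $n+2$ evaluations per iteration ($4n+2$ for the cubic). Whenever its iterates converge to such a minimizer, the error after $k$ iterations is at most $(Ck^{-\alpha})^k$, where $\alpha\in(0,1/2)$ is a parameter.

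## 1 Introduction

This paper concerns the speed with which radial basis function (RBF) methods approach a local solution of

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

when only values of $f$ are available. Wild and Shoemaker [19] proved global first-order convergence for a class of such methods that includes ORBIT [18] and BOOSTERS [13]. Their analysis uses the fact that the models are *fully linear*. Linear interpolants share this property, so it cannot explain fast local convergence. The same is true of complexity bounds for fully linear models [3]; see [11] for a survey.

In their closing section, Wild and Shoemaker report quadratic-like behavior when many points are interpolated, and they attribute it to the models being fully quadratic. For $r^\beta$ with a linear tail, scale invariance [8] stands in the way of this explanation. If $f$ is quadratic and the interpolation set is shrunk without changing its shape, the error in the model Hessian does not decrease at all. We therefore ask whether these models can converge superlinearly for another reason, and whether the answer depends on the radial function.

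We find that they can if the old, distant points are kept, and that the cubic is a borderline case.

Our first goal is an estimate that does not depend on the algorithm. Let $x_*$ be a critical point near which $\nabla^2f$ is Lipschitz, and let the distances from the evaluated points to $x_*$ be square summable. Suppose that a model interpolates all of these points that lie farther than $r$ from $x_*$, together with $n+1$ well-poised points within distance $r$. Theorem 4.3 shows that for $3<\beta<4$ the model gradient at $x_*$ is $o(r)$, whereas full linearity gives only $O(r)$. The model's slope along the ray from $x_*$ is equally accurate at every nearby point that is ever evaluated. This plays the role of the Dennis–Moré condition [5] for quasi-Newton methods. The cubic needs one further sampling condition. Sections 2 and 3 develop the tools, and Section 4 proves the estimate.

Our second goal is an algorithm that meets these hypotheses. Section 5 gives one with the rate $(Ck^{-\alpha})^k$ at nondegenerate minimizers, for any chosen $\alpha<1/2$. For comparison, the classical superlinear convergence of BFGS [2] has been quantified as $(C/k)^{k/2}$ [9, 14], using exact gradients. We know of no earlier superlinear convergence result for these RBF models. Section 6 shows that the extra condition for the cubic cannot be omitted, and that the estimate fails for $2<\beta<3$ and for the thin-plate spline.

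The usual native space argument [17] gives gradient errors on the scale $r^{\beta/2-1}$, which is much larger than $r$. It also requires $f$ to have about $(n+\beta)/2$ derivatives. Localized estimates for nonuniform points [7] are expressed through a local density of the data, and an optimization method does not produce locally dense data. We use instead the method of weighted integral inequalities. Mayboroda and Maz'ya [12, Theorem 2.1] proved such an inequality for integer powers of the Laplacian in odd dimensions, and Eilertsen [6] studied weighted positivity for fractional powers. Theorem 3.2 is a dual, scale-by-scale inequality of this type, which we prove for all $n$ and all $3\le\beta<4$.

## 2 Interpolation Models

### 2.1 Notation

We write $|x|$ for the Euclidean norm, $B(x,r)$ for the closed ball, $e_j$ for the coordinate vectors, and $\delta_y$ for evaluation at $y$. Until Section 6,

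$$3\le\beta<4,\qquad \kappa=2-\frac\beta2\in\Big(0,\frac12\Big],\qquad s=\frac{n+\beta}{2}.$$

The Sobolev spaces $H^{\pm s}$ are taken on $\mathbb R^n$ unless stated otherwise. Positive constants $c,C$ may change from line to line. Through Lemma 4.2 they depend only on $n$, $\beta$ and the parameter $\Lambda$ below.

If a finite set $\mathcal Y$ contains $n+1$ affinely independent points, there is a unique model

$$m_{\mathcal Y}(x)=\sum_{y\in\mathcal Y}\mu_y|x-y|^\beta+P(x),\qquad \sum_y\mu_y=0,\quad\sum_y\mu_y\,y=0, \tag{2.1}$$

with $P$ affine, that agrees with $f$ on $\mathcal Y$ [17, 19]. We use two geometric conditions. The first is implied by the condition that certifies a fully linear model in [19].

**Definition 2.1.** *Points $p_0,\dots,p_n$ are* $\Lambda$-poised *if $\|[\,p_1-p_0\ \cdots\ p_n-p_0\,]^{-1}\|\le\Lambda/\max_i|p_i-p_0|$.*

**Definition 2.2.** *A set* straddles $x_*$ at spacing $t>0$ *if, for some $p$ with $|p-x_*|\le t/(50\sqrt n)$, it contains $p+ite_j$ for all $i\in\{-1,0,1,2\}$ and $1\le j\le n$.*

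### 2.2 The Energy of a Functional

Let $\mathcal M$ be the space of finite real combinations of point values and first derivatives that annihilate affine functions. For $\mu\in\mathcal M$, put $u_\mu(x)=\mu(|x-\cdot|^\beta)$ and $\hat\mu(\xi)=\mu(e^{-i\xi\cdot(\cdot)})$. The identity

$$|x|^\beta=c\int\Big(\cos(\xi\cdot x)-1+\tfrac12(\xi\cdot x)^2\Big)|\xi|^{-n-\beta}\,d\xi$$

shows that

$$\langle\mu,\nu\rangle:=\nu(u_\mu)=c\int\hat\mu(\xi)\overline{\hat\nu(\xi)}\,|\xi|^{-n-\beta}\,d\xi \tag{2.2}$$

is an inner product on $\mathcal M$. Its norm $\|\mu\|$ is invariant under rigid motions, and dilation by $r$ multiplies it by $r^{\beta/2}$.

**Lemma 2.3.** *Let $I$ denote affine interpolation at $\Lambda$-poised points $p_0,\dots,p_n\in B(0,r)$. For $x\in B(0,r)$ and $|e|=1$, the functionals $u\mapsto(u-Iu)(x)$ and $u\mapsto e\cdot\nabla(u-Iu)(x)$ have norms at most $Cr^{\beta/2}$ and $Cr^{\beta/2-1}$, respectively.*

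*Proof.* Let $Ju$ be the first-order Taylor polynomial of $u$ at $p_0$. By invariance and scaling, the corresponding functionals with $J$ in place of $I$ have norms at most $C|x-p_0|^{\beta/2}$ and $C|x-p_0|^{\beta/2-1}$. The affine function $Iu-Ju$ vanishes at $p_0$ and equals $(u-Ju)(p_i)$ at $p_i$. Each component of its gradient is therefore a functional of norm at most $Cd^{\beta/2-1}$, where $d=\max_i|p_i-p_0|\le2r$. □

The next lemma lets us work with functions that are not in $H^s$. It requires no separation of the points.

**Lemma 2.4.** *Suppose that $|g|$, $|\nabla g|$ and the Lipschitz constant of $\nabla g$ are at most $1$ on $B(0,4)$. Given $q$ points in $B(0,2)$, some $u\in H^s$ agrees with $g$ at these points and satisfies $\|u\|_{H^s}\le C\sqrt q$.*

*Proof.* For $i\ge0$, let $g_i$ be the convolution of $g$ with a radial mollifier of radius $2^{-i}$. Mollification preserves affine functions, so derivatives of order $N\ge0$ of $g_{i+1}-g_i$ are $O(2^{i(N-2)})$ on $B(0,3)$. Choose a cutoff $\psi_i$ that equals $1$ at the given points, is supported within distance $2^{-i}$ of them, and has derivatives of order $N$ that are $O(2^{iN})$. Its support has volume at most $Cq2^{-in}$. Hence

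$$\|\psi_i(g_{i+1}-g_i)\|_{H^N}\le C_N\sqrt q\,2^{i(N-2-n/2)}$$

for integers $N\ge0$, and by interpolation also for $N=s$. Since $s-2-n/2=-\kappa<0$, we may take $u=\psi_0g_0+\sum_i\psi_i(g_{i+1}-g_i)$. □

## 3 A Weighted Energy Inequality

Let $T_y\in\mathcal M$ be the Taylor remainder $T_y(u)=u(y)-u(0)-y\cdot\nabla u(0)$, and set

$$G(x,y)=\langle T_x,T_y\rangle=|x-y|^\beta-|x|^\beta-|y|^\beta+\beta\big(|x|^{\beta-2}+|y|^{\beta-2}\big)x\cdot y. \tag{3.1}$$

Let $\mathcal Z\subset\mathbb R^n\setminus\{0\}$ be finite, and let $\lambda=\sum_{y\in\mathcal Z}\lambda_y\delta_y$ have arbitrary real weights. Fix a smooth radial function $\chi$, supported in $\{1/2<|x|<2\}$, with $\sum_{j\in\mathbb Z}\chi(x/2^j)=1$ for $x\ne0$. We measure the part of $\lambda$ at scale $2^j$ by

$$\lambda^{(j)}=2^{j(\beta-2)}\sum_y\lambda_y\chi(y/2^j)\,\delta_{y/2^j},\qquad E_j=\|\lambda^{(j)}\|_{H^{-s}}. \tag{3.2}$$

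We will bound $\sum_jE_j^2$ by the quadratic form

$$W(\lambda)=\sum_{x,y\in\mathcal Z}\lambda_x\lambda_y|x|^{\beta-4}G(x,y).$$

The symbol of this form on spherical harmonics of degree $l$ turns out to be

$$K_l(\zeta)=\frac{\Gamma\big(\frac{a+\zeta}2\big)\Gamma\big(\frac{a-\zeta}2\big)}{\Gamma\big(\frac{b+\zeta}2\big)\Gamma\big(\frac{b-\zeta}2\big)},\qquad a=l-\frac\beta2,\quad b=l+n+\frac\beta2,$$

so we begin by estimating it.

**Lemma 3.1.** *For $0<\epsilon<\kappa$, $\tau\in\mathbb R$ and integers $l\ge0$,*

$$\operatorname{Re}K_l(\kappa-\epsilon+i\tau)\ge c\,(1+l+|\tau|)^{-2s}.$$

*If $l\in\{0,2\}$ and $|\tau|\le1$, the left side is also at least $c\epsilon/(\epsilon^2+\tau^2)$.*

*Proof.* By symmetry and continuity we may assume $\tau>0$. Put $p=\kappa-\epsilon$ and $\zeta=p+i\tau$. The product formula for the gamma function gives

$$K_l(\zeta)=K_l(0)\prod_{j\ge0}\frac{1-\zeta^2/(b+2j)^2}{1-\zeta^2/(a+2j)^2},\qquad K_l(0)>0.$$

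Let $\omega$ be the measure $\tau\,dt/(t^2+\tau^2)$ on $(0,\infty)$, whose total mass is $\pi/2$. For real $\rho$ with $|\rho|>p$, the number $1-\zeta^2/\rho^2$ has argument $-\omega(I_\rho)$, where $I_\rho=(|\rho|-p,|\rho|+p)$.

The numbers $|a+2j|$ are distinct members of

$$\{\kappa,\,2-\kappa,\,2+\kappa,\,4+\kappa,\dots\}\ \ (l\text{ even}),\qquad\{1-\kappa,\,1+\kappa,\,3+\kappa,\dots\}\ \ (l\text{ odd}).$$

Because $\kappa\le1/2$, they are at least $\kappa$ and at least $2\kappa$ apart. This is where $\beta\ge3$ enters. The intervals $I_{a+2j}$ are therefore disjoint, and so are the intervals $I_{b+2j}$. Let $U$ and $V$ be the complements in $(0,\infty)$ of the two unions. Then $\theta=\omega(V)-\omega(U)$ is an argument of $K_l(\zeta)$, and

$$|\theta|\le\pi/2-\min\{\omega(U),\omega(V)\}.$$

Call $l$ *resonant* if $\kappa$ is one of the numbers $|a+2j|$. This happens for $l=0$ and $l=2$, and never for $l>2$. Both $U$ and $V$ fill at least half of each interval $[2j,2j+2]$ with $j\ge1$. Both also contain $(0,d)$, where $d=\epsilon$ for resonant $l$, and otherwise $d>0$ depends only on $\beta$. It follows that

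$$\cos\theta\ge c\big(\min\{1,\tau\}+\min\{1,d/\tau\}\big). \tag{3.3}$$

The function $1/K_l$ is analytic on the strip $|\operatorname{Re}\zeta|\le\kappa$. Together with Stirling's formula for large $l+\tau$, this gives $|K_l(\zeta)|\ge c(1+l+\tau)^{-2s}$. The first claim follows from (3.3) unless $l$ is resonant and $\tau\le1$.

In that remaining case $1/K_l$ vanishes at $\kappa$, so $|K_l(\zeta)|\ge c/(\epsilon+\tau)$. By (3.3),

$$\operatorname{Re}K_l(\zeta)\ge c\,\frac{\tau+\min\{1,\epsilon/\tau\}}{\epsilon+\tau}\ge c'\Big(1+\frac{\epsilon}{\epsilon^2+\tau^2}\Big),$$

which gives both claims. □

**Theorem 3.2.** *For every finite $\mathcal Z\subset\mathbb R^n\setminus\{0\}$ and all real weights $\lambda_y$,*

$$\sum_jE_j^2+\Big\|\sum_y\lambda_y|y|^{\beta-4}yy^T\Big\|^2\le C\,W(\lambda). \tag{3.4}$$

*Proof.* Let $S$ run through a real orthonormal basis of spherical harmonics, and let $l$ denote the degree of $S$. When $n=1$, only $l=0,1$ occur. Define the entire functions

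$$M_S(z)=\sum_y\lambda_y|y|^zS(y/|y|).$$

The Fourier transform of $\sum_y\lambda_yT_y$ is $\sum_y\lambda_y(e^{-i\xi\cdot y}-1+i\xi\cdot y)$. By the Bessel expansion of a plane wave [15, Chapter IV], its $S$-coefficient on the sphere $|\xi|=\rho$ is $(2\pi)^{n/2}(-i)^lF_S(\rho)$, where

$$F_S(\rho)=\sum_y\lambda_y\,j_l(\rho|y|)\,S(y/|y|).$$

Here $j_l(t)$ is $t^{1-n/2}J_{l+n/2-1}(t)$ minus its first-order Taylor polynomial at $0$. It is $O(t^2)$ at zero and $O(t)$ at infinity. Weber's integral [16, §13.24], continued past its first pole when $l\le1$, gives

$$\int_0^\infty F_S(\rho)\rho^{-z-1}d\rho=2^{-z-n/2}\,\frac{\Gamma\big(\frac{l-z}2\big)}{\Gamma\big(\frac{l+n+z}2\big)}\,M_S(z),\qquad1<\operatorname{Re}z<2. \tag{3.5}$$

Fix $0<\epsilon<\kappa$ and put $\gamma=\beta-2+\epsilon$. Both $\gamma$ and $\beta-\gamma$ lie in $(1,2)$. Let $\tilde F_S$ and $\tilde M_S$ be formed from the weights $\lambda_y|y|^{2\gamma-\beta}$, so that $\tilde M_S(\beta-\gamma-i\tau)=\overline{M_S(\gamma+i\tau)}$. By (2.2), (3.5) and Parseval's formula for the Mellin transform,

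$$\begin{aligned}\sum_{x,y}\lambda_x\lambda_y|x|^{\beta-4+2\epsilon}G(x,y)&=c\sum_S\int_0^\infty F_S(\rho)\tilde F_S(\rho)\,\rho^{-\beta-1}d\rho\\&=c'\sum_S\int_{\mathbb R}\operatorname{Re}K_l(\kappa-\epsilon+i\tau)\,|M_S(\gamma+i\tau)|^2\,d\tau.\end{aligned}$$

Insert Lemma 3.1 and let $\epsilon\to0$. By Fatou's lemma, and because $\epsilon/(\epsilon^2+\tau^2)$ tends to $\pi\delta_0$,

$$C\,W(\lambda)\ge\sum_S\int_{\mathbb R}\frac{|M_S(\beta-2+i\tau)|^2}{(1+l+|\tau|)^{2s}}\,d\tau+\sum_{S:\ l\in\{0,2\}}|M_S(\beta-2)|^2. \tag{3.6}$$

On the sphere, quadratic forms are combinations of harmonics of degrees $0$ and $2$. The second sum in (3.6) therefore bounds the matrix term in (3.4).

The first sum is equivalent to the squared norm in $H^{-s}(\mathbb R\times\mathbb S^{n-1})$ of the measure

$$\sigma=\sum_y\lambda_y|y|^{\beta-2}\delta_{(\log|y|,\ y/|y|)}.$$

Given finitely many $u_j\in H^s$, put $v_j=\chi\,|\cdot|^{2-\beta}u_j$ and $\Psi(t,\theta)=\sum_jv_j(e^t\theta/2^j)$. Then $\sigma(\Psi)=\sum_j\lambda^{(j)}(u_j)$. The summands of $\Psi$ are supported in translates of a fixed compact set, with bounded overlap. Hence

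$$\|\Psi\|^2_{H^s(\mathbb R\times\mathbb S^{n-1})}\le C\sum_j\|u_j\|_{H^s}^2,$$

by the Leibniz and chain rules for integer orders and by interpolation for order $s$. Duality gives $\sum_jE_j^2\le C\|\sigma\|^2_{H^{-s}(\mathbb R\times\mathbb S^{n-1})}$. □

## 4 Models That Keep Every Point

We compare the model with an ideal interpolant that also knows the points evaluated later, as well as the value and gradient of $f$ at the critical point. This interpolant is used only in the analysis.

### 4.1 The Ideal Interpolant

In this subsection $f(0)=0$, $\nabla f(0)=0$, and $\nabla^2f$ has Lipschitz constant $L$ on $\mathbb R^n$. The functionals $T_y$, $y\in\mathcal Z$, are linearly independent. Hence there are unique weights $\lambda_y$ for which

$$w(x)=\sum_{y\in\mathcal Z}\lambda_yG(x,y) \tag{4.1}$$

agrees with $f$ on $\mathcal Z$. Note that $w(0)=0$ and $\nabla w(0)=0$.

**Lemma 4.1.** *These weights satisfy $\sum_jE_j^2\le C\big(\|\nabla^2f(0)\|^2+L^2\sum_{y\in\mathcal Z}|y|^2\big)$.*

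*Proof.* Write $f(x)=\frac12x^T\nabla^2f(0)x+f_3(x)$. By interpolation and (3.2),

$$W(\lambda)=\sum_y\lambda_y|y|^{\beta-4}f(y)=\frac12\sum_y\lambda_y|y|^{\beta-4}y^T\nabla^2f(0)y+\sum_j\lambda^{(j)}(g_j),$$

where $g_j(x)=\psi(x)4^{-j}f_3(2^jx)$ and $\psi$ is a fixed smooth function equal to $|x|^{\beta-4}$ for $1/2\le|x|\le2$. The $C^{1,1}$ norm of $g_j$ on $B(0,4)$ is at most $CL2^j$. If $q_j$ points of $\mathcal Z$ satisfy $2^{j-1}<|y|<2^{j+1}$, then Lemma 2.4 gives

$$|\lambda^{(j)}(g_j)|\le CL\,2^j\sqrt{q_j}\,E_j.$$

Also $\sum_j4^jq_j\le C\sum_y|y|^2$. By Cauchy–Schwarz and Theorem 3.2,

$$W(\lambda)\le C\,W(\lambda)^{1/2}\Big(\|\nabla^2f(0)\|^2+L^2\sum_y|y|^2\Big)^{1/2}.$$

This bounds $W(\lambda)$, and a second use of Theorem 3.2 finishes the proof. □

Let $\vartheta=\min\{\kappa,\beta-3\}$ if $\beta>3$, and $\vartheta=1/2$ if $\beta=3$. The envelope

$$\bar E(t)=\sum_jE_j\min\{2^j/t,\ t/2^j\}^{\vartheta}$$

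satisfies

$$\sum_j\bar E(2^j)^2\le C\sum_jE_j^2,\qquad\bar E(t')\le\max\{t/t',\,t'/t\}\,\bar E(t), \tag{4.2}$$

the first bound being Young's inequality. For a given $t>0$, split $\lambda=\lambda^{\rm in}+\lambda^{\rm out}$, where $\lambda^{\rm out}=\sum_{2^j>8t}\chi(\cdot/2^j)\lambda$. Set

$$\mu^{\rm in}=\sum_y\lambda_y^{\rm in}T_y,\qquad v_0=\sum_y\lambda^{\rm out}_y,\qquad v=\sum_y\lambda_y^{\rm out}\,y.$$

**Lemma 4.2.** *We have $\|\mu^{\rm in}\|\le Ct^\kappa\bar E(t)$ and $|v_0|\le Ct^{2-\beta}\bar E(t)$. If $\beta>3$, then also $|v|\le Ct^{3-\beta}\bar E(t)$. For all $3\le\beta<4$ there is a quadratic form $Q$ such that, on $B(0,t)$,*

$$w(x)=Q(x)+\beta|x|^{\beta-2}x\cdot v+R(x),\qquad|R|+t|\nabla R|\le Ct^2\bar E(t). \tag{4.3}$$

*Proof.* Since $\lambda^{(j)}$ is supported in a fixed annulus, its mass and first moments are at most $CE_j$. The Fourier transform of $\sum_y\lambda^{(j)}_yT_y$ is at most $CE_j|\xi|^2$ for $|\xi|\le1$, and at most $|\widehat{\lambda^{(j)}}(\xi)|+CE_j|\xi|$ otherwise. By (2.2), this functional has norm at most $CE_j$.

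Undoing the scaling, the $j$th piece $\chi(\cdot/2^j)\lambda$ has mass at most $C2^{j(2-\beta)}E_j$ and first moments at most $C2^{j(3-\beta)}E_j$. The corresponding combination of the $T_y$ has norm at most $C2^{j\kappa}E_j$. Summing over the relevant $j$ proves the first three bounds.

Expanding (3.1) in $x$ gives

$$G(x,y)=Q_y(x)+\beta|x|^{\beta-2}x\cdot y-|x|^\beta+H(x,y),$$

where $Q_y$ is a quadratic form and $H$ is what remains of $|x-y|^\beta$ after its second-order Taylor polynomial in $x$ is removed. For $|x|\le1/8$ and $1/4\le|y|\le4$, all $y$-derivatives of $H$ are $O(|x|^3)$, and those of $\nabla_xH$ are $O(|x|^2)$. By homogeneity, the expansion in (4.3) holds with $Q=\sum_y\lambda_y^{\rm out}Q_y$ and

$$R(x)=\langle T_x,\mu^{\rm in}\rangle-v_0|x|^\beta+\sum_{2^j>8t}4^j\lambda^{(j)}\big(H(x/2^j,\cdot)\big).$$

The three terms contribute at most $Ct^{\beta/2}\|\mu^{\rm in}\|$, $Ct^\beta|v_0|$ and $C\sum_{2^j>8t}t^32^{-j}E_j$ to $|R|+t|\nabla R|$. Each of these is at most $Ct^2\bar E(t)$. □

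The middle term of (4.3) is what singles out the cubic. For $\beta>3$ it is no larger than the bound on the remainder. For $\beta=3$ it equals $3|x|\,x\cdot v$, an odd function that scales like a quadratic, and Lemma 4.2 does not control it.

### 4.2 A Dennis–Moré Property

**Theorem 4.3.** *Let $3\le\beta<4$ and $\Lambda\ge1$. Suppose that $\nabla f(x_*)=0$, that $\nabla^2f$ is Lipschitz near $x_*$, and that $\mathcal D\subset\mathbb R^n$ is countable with $\sum_{y\in\mathcal D}|y-x_*|^2<\infty$. Then there is a function $\eta:(0,1]\to[0,\infty)$ with*

$$\sum_{j\ge0}\eta(2^{-j})^2<\infty,\qquad\eta(r')\le\max\{r/r',\,r'/r\}\,\eta(r), \tag{4.4}$$

*and hence $\eta(r)\to0$ as $r\to0$, that has the following property. Let $r\in(0,1]$ and a finite set $\mathcal Y\subset\mathcal D$ satisfy:*

**(A1)** *$\mathcal D\setminus\mathcal Y\subset B(x_*,r)$.*

**(A2)** *$\mathcal Y\cap B(x_*,r)$ contains $n+1$ points that are $\Lambda$-poised.*

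**(A3)** *If $\beta=3$, then $\mathcal D\cap B(x_*,r)$ straddles $x_*$ at a spacing $t\ge r/\Lambda$.*

*Then $m=m_{\mathcal Y}$ satisfies*

$$|\nabla m(x_*)|\le\eta(r)\,r \tag{4.5}$$

*and, for every $x\in\mathcal D\cap B(x_*,r)$,*

$$\big|\nabla m(x)\cdot(x-x_*)-2\big(f(x)-f(x_*)\big)\big|\le\eta(r)\,r\,|x-x_*|. \tag{4.6}$$

*Proof.* Take $x_*=0$ and $f(0)=0$. Only finitely many points of $\mathcal D$ lie outside any ball about $0$. Using a cutoff and finitely many bump functions, we can make $\nabla^2f$ globally Lipschitz without changing $f$ on $\mathcal D$ or near $0$. Constants may now depend on this function.

Choose a finite $\mathcal Z\subset\mathcal D\setminus\{0\}$ such that $\mathcal Z\cup\{0\}$ contains $\mathcal Y$, $x$ and the points in (A3). Let $w$ be given by (4.1), apply Lemma 4.2 at radius $r$, and put $\varepsilon=\bar E(r)+r$.

We first claim that

$$|v|\le Cr^{3-\beta}\varepsilon. \tag{4.7}$$

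Only $\beta=3$ needs an argument. With $p$ and $t$ from (A3), consider the third differences

$$D_ju=u(p+2te_j)-3u(p+te_j)+3u(p)-u(p-te_j).$$

They vanish on $Q$, and $|D_jw|=|D_jf|\le Ct^3$. For $g(y)=|y|\,y\cdot v$, (4.3) therefore gives $|D_jg|\le Cr^2\varepsilon$. If $p$ were $0$, then $D_jg$ would equal $2t^2\,v\cdot e_j$. Since $|\nabla g|\le6t|v|$ on $B(0,3t)$, the actual value differs from this by at most $48t|p||v|\le t^2|v|/\sqrt n$. Thus $\max_j|D_jg|\ge t^2|v|/\sqrt n$, and (4.7) follows.

Next we compare $m$ with $w$. Up to affine functions, $w=u_{\bar\mu}$ with $\bar\mu=\sum_y\lambda_yT_y$, and $m=u_\mu$ with $\mu$ as in (2.1). Let $\mathcal M_{\mathcal Y}\subset\mathcal M$ consist of the combinations of point values on $\mathcal Y$. Since $w=m$ on $\mathcal Y$, (2.2) shows that $\mu$ is the orthogonal projection of $\bar\mu$ onto $\mathcal M_{\mathcal Y}$.

Write

$$\bar\mu=\mu^{\rm in}+\lambda^{\rm out}-\ell,\qquad \ell(u)=v_0u(0)+v\cdot\nabla u(0).$$

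The measure $\lambda^{\rm out}$ is supported outside $B(0,r)$, and hence on $\mathcal Y$ by (A1). If $I$ is affine interpolation at the points in (A2), then $\lambda^{\rm out}-\ell\circ I\in\mathcal M_{\mathcal Y}$. Lemmas 2.3 and 4.2 and (4.7) give

$$\|\bar\mu-\mu\|\le\|\mu^{\rm in}\|+\|\ell-\ell\circ I\|\le\|\mu^{\rm in}\|+C|v_0|r^{\beta/2}+C|v|r^{\beta/2-1}\le Cr^\kappa\varepsilon.$$

Because $I(w-m)=0$, another use of Lemma 2.3 yields

$$|\nabla w-\nabla m|\le Cr^{\beta/2-1}\|\bar\mu-\mu\|\le Cr\varepsilon\quad\text{on }B(0,r). \tag{4.8}$$

Now let $x\neq0$, and apply Lemma 4.2 at radius $|x|$. The operator $x\cdot\nabla-2$ annihilates $Q$ and multiplies the middle term of (4.3) by $\beta-3$. For $\beta=3$ as well as for $\beta>3$, we obtain

$$|x\cdot\nabla w(x)-2w(x)|\le C|x|^2\bar E(|x|)\le C|x|\,r\,\bar E(r). \tag{4.9}$$

Since $\nabla w(0)=0$ and $w(x)=f(x)$, (4.8) and (4.9) prove (4.5) and (4.6) with $C\varepsilon$ in place of $\eta(r)$.

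Finally, fix an increasing sequence of finite sets $\mathcal Z_N$ exhausting $\mathcal D\setminus\{0\}$, and let $\bar E_N$ be their envelopes. For any given $\mathcal Y$, $r$ and $x$, the argument above applies to all large $N$. We may therefore take

$$\eta(r)=C\Big(r+\liminf_{N\to\infty}\bar E_N(r)\Big).$$

Lemma 4.1, (4.2) and Fatou's lemma give (4.4). □

We call $x^+\in\mathcal B$ *critical* for $m$ on a convex set $\mathcal B$ if $\nabla m(x^+)\cdot(x-x^+)\ge0$ for all $x\in\mathcal B$. The next result applies to any such point, so the subproblem need not be solved globally.

**Corollary 4.4.** *In Theorem 4.3, suppose also that $\nabla^2f(x_*)$ is positive definite and that $r$ is sufficiently small. If $x^+\in\mathcal D\cap B(x_*,r)$ is critical for $m$ on a convex set containing $x_*$, then*

$$|x^+-x_*|\le C\eta(r)\,r.$$

*Proof.* Criticality gives $\nabla m(x^+)\cdot(x^+-x_*)\le0$. By (4.6),

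$$c|x^+-x_*|^2\le2\big(f(x^+)-f(x_*)\big)\le\eta(r)\,r\,|x^+-x_*|.\qquad\square$$

If $r$ can be taken to be a fixed multiple of the current error, the step is thus Q-superlinear. In one variable, with $\beta>3$, no additional sampling is needed.

**Corollary 4.5.** *Let $n=1$ and $3<\beta<4$. Suppose that $f'(x_*)=0$, $f''(x_*)>0$, and $f''$ is Lipschitz near $x_*$. Let $x_0,x_1,\dots$ be distinct points such that, for all large $k$, $x_{k+1}$ is a stationary point of the interpolant at $x_0,\dots,x_k$. If $\sum_k|x_k-x_*|^2<\infty$, then $|x_k-x_*|^{1/k}\to0$.*

*Proof.* Any two distinct points are $1$-poised. Corollary 4.4 with $r_k=\sup_{j\ge k-1}|x_j-x_*|$ gives $|x_{k+1}-x_*|=o(r_k)$. Since $r_k$ is nonincreasing, $r_{k+2}=o(r_k)$. □

## 5 A Derivative-Free Trust Region Method

We now give a method that meets the hypotheses of Section 4. Unlike ORBIT, it has no pivot test for additional points and no limit on their number. It obtains global convergence by polling and a sufficient decrease test, as in direct search and surrogate management methods [1, 10], in place of a ratio test. Its contraction factor tends to zero, so that the sampling radius can keep pace with a superlinearly decreasing error.

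The inputs are a point $x_0$, at which $f$ is evaluated, and constants $h_0>0$, $c_0>0$ and $\alpha\in(0,1/2)$. The unit vectors $d_0,\dots,d_n$ are the vertices of a regular simplex centered at the origin.

---

**Algorithm 1** Iteration $k$, with trust region radius $\Delta_k=h_k\log(k+3)$.

**1.1. Sample** $f$ at $x_k+h_kd_i$ for $0\le i\le n$. If $\beta=3$, sample it also at $x_k+i\Delta_ke_j/2$ for $i\in\{-1,1,2\}$ and $1\le j\le n$.

**1.2. Form the model** $m_k$ of the form (2.1) that interpolates all values obtained so far.

**1.3. Find a critical point** $x_k^+$ of $m_k$ on $B(x_k,\Delta_k)$, and evaluate $f(x_k^+)$.

**1.4. Move** to a point $x_{k+1}$ with the least value found so far.

**1.5. Update the radius:**

$$h_{k+1}=\begin{cases}2h_k&\text{if }f(x_k)-f(x_{k+1})\ge c_0h_k^2\quad\text{(success)},\\(k+2)^{-\alpha}h_k&\text{otherwise}\quad\text{(failure)}.\end{cases}$$

---

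An iteration uses at most $n+2$ evaluations if $\beta>3$, and at most $4n+2$ if $\beta=3$.

**Theorem 5.1.** *Let $3\le\beta<4$, and let $f$ be bounded below with a Lipschitz gradient. Then the iterates of Algorithm 1 satisfy $\liminf_k|\nabla f(x_k)|=0$. Suppose also that $x_k\to x_*$, where $\nabla^2f$ is positive definite at $x_*$ and Lipschitz near it. Then there is a constant $C$, which may depend on the run, such that*

$$|x_k-x_*|\le\big(Ck^{-\alpha}\big)^k\qquad\text{for all }k\ge1. \tag{5.1}$$

*Proof.* Let $\mathcal F$ be the set of failures, and put

$$\Phi_k=f(x_k)-\lim_jf(x_j)+c_0h_k^2/4.$$

Both cases of Step 1.5 give $\Phi_k-\Phi_{k+1}\ge ch_k^2$. Hence $h_k\to0$, and $\mathcal F$ is infinite. Some $d_i$ satisfies $-\nabla f(x_k)\cdot d_i\ge|\nabla f(x_k)|/n$. At a failure we have $f(x_k+h_kd_i)>f(x_k)-c_0h_k^2$, so

$$|\nabla f(x_k)|\le Ch_k\qquad(k\in\mathcal F). \tag{5.2}$$

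This proves the first claim. Under the additional hypotheses it also shows that $\nabla f(x_*)=0$.

From now on all indices are large, and $\rho_k=|x_k-x_*|$. Then $f(x_k)-f(x_*)$ is comparable to $\rho_k^2$, and $\rho_k\le C|\nabla f(x_k)|$. By (5.2),

$$ch_k^2\le\Phi_k\le Ch_k^2,\qquad\Phi_{k+1}\le(1-c)\Phi_k\qquad(k\in\mathcal F). \tag{5.3}$$

Since $\Phi_k$ is nonincreasing, $h_j\le Ch_k$ whenever $j\ge k\in\mathcal F$. A failure $k$ is therefore followed by at most $C\log(k+3)$ consecutive successes. Counting the failures between $k$ and $j$ in (5.3), we get

$$\rho_j+h_j\le Ch_k\,2^{-c(j-k)/\log(j+3)}\qquad(j\ge k\in\mathcal F). \tag{5.4}$$

Every point evaluated in iteration $j$ lies within $\rho_j+\Delta_j$ of $x_*$. By (5.4), the set $\mathcal D$ of all evaluated points satisfies $\sum_{y\in\mathcal D}|y-x_*|^2<\infty$. Treating $j\le2k+3$ and $j>2k+3$ separately, (5.4) also gives a constant $C_1$ such that

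$$\rho_j+\Delta_j\le C_1\Delta_k\qquad(j\ge k\in\mathcal F). \tag{5.5}$$

For $k\in\mathcal F$, we apply Theorem 4.3 to $m_k$ with $r=C_1\Delta_k$ and a fixed $\Lambda\ge 2C_1$ large enough that $0,d_1,\dots,d_n$ are $\Lambda$-poised. Condition (A1) follows from (5.5). Condition (A2) holds for $x_k,\,x_k+h_kd_1,\dots,x_k+h_kd_n$. Since $\rho_k\le Ch_k=o(\Delta_k)$, condition (A3) holds with $p=x_k$ and $t=\Delta_k/2$, and $x_*$ lies in the trust region. Corollary 4.4 and (4.4) give

$$|x_k^+-x_*|\le C\log^2(k+3)\,\eta(h_k)\,h_k,$$

and consequently

$$f(x_{k+1})-f(x_*)\le C\log^4(k+3)\,\eta(h_k)^2h_k^2.$$

If iteration $k+1$ is a success, the left side is at least $c_0(k+2)^{-2\alpha}h_k^2$. A failure $k$ can thus be followed by a success only if

$$\eta(h_k)^2\ge c\,(k+2)^{-2\alpha}\log^{-4}(k+3). \tag{5.6}$$

By (5.3), each dyadic interval contains $h_k$ for only a bounded number of $k\in\mathcal F$. Hence (4.4) implies that $\eta(h_k)^2$ is summable over large $k\in\mathcal F$. It follows that only $O(K^{2\alpha}\log^4K)$ failures $k<K$ satisfy (5.6). The number of successes before iteration $K$ is therefore $N_K=O(K^{2\alpha}\log^5K)$. Since $2\alpha<1$,

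$$h_K\le h_0\big(2(K+1)^\alpha\big)^{N_K}\big((K+1)!\big)^{-\alpha}\le C^KK^{-\alpha K}.$$

If $k$ is the last failure before $K$, then $\rho_K\le Ch_k\le C(K+1)^\alpha h_K$. Enlarging $C$ to cover the initial iterations proves (5.1). □

If $f$ is strongly convex with Lipschitz gradient and Hessian, the first claim and the monotonicity of $f(x_k)$ force convergence to the minimizer. In that case (5.1) holds from every starting point.

## 6 The Role of the Radial Function

### 6.1 The Cubic

Corollary 4.5 is false for the cubic, even on a parabola. The proof uses the classical three-term relation for cubic splines that vanish at their knots [4].

**Proposition 6.1.** *Let $n=1$, $\beta=3$ and $f(x)=x^2/2$. Take $x_0=-1$, $x_1=1/40$ and $x_2=1/80$. For $k\ge2$, the interpolant at $x_0,\dots,x_k$ has a unique global minimizer $x_{k+1}$, and*

$$\frac3{10}\le\frac{x_{k+1}}{x_k}\le\frac{23}{27}\qquad(k\ge1).$$

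*Proof.* The ratio bound holds for $k=1$, and we proceed by induction. The interpolant $m$ is the natural cubic spline. Thus $g=m-f$ is a $C^2$ piecewise cubic that vanishes at the knots, with $g''=-1$ at and beyond the two extreme knots.

Consider an interior knot with gaps $H$ to its left and $h$ to its right. Let $g''_-,g''_0,g''_+$ be the values of $g''$ at the three knots involved. The derivative of $g$ at the middle knot is

$$g'_0=\frac H6\,(2g''_0+g''_-)=-\frac h6\,(2g''_0+g''_+). \tag{6.1}$$

This gives $|g''_0|\le\frac12\max|g''_\pm|$. Hence $|g''|\le1$ everywhere, and $|g''|\le1/2$ at interior knots. In particular, $m$ is convex.

At the knot $x_k$ we have $H=1+x_k$, $g''_-=-1$ and $h=x_{k-1}-x_k\le\min\{1/40,\,7x_k/3\}$. By (6.1),

$$\tfrac12-\tfrac1{40}\le g''(x_k)\le\tfrac12,\qquad-h/3\le g'(x_k)\le0.$$

On $[-1,x_k]$ the function $g''$ is linear, with slope between $0$ and $3/2$. Therefore

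$$\tfrac{10}7\le m''\le\tfrac32\ \text{ on }[0,x_k],\qquad\tfrac29x_k\le m'(x_k)\le x_k.$$

It follows that $m'$ has its unique zero in $(0,x_k)$, at a distance from $x_k$ between $\frac4{27}x_k$ and $\frac7{10}x_k$. □

Here (A1) and (A2) hold with $r=x_{k-1}$, while $x_{k+1}\ge0.09\,r$. Thus (A3) cannot be deleted from Theorem 4.3.

### 6.2 Smaller Exponents and the Thin-Plate Spline

Below the cubic, straddling does not restore (4.5).

**Proposition 6.2.** *Let $n\ge1$, and use in (2.1) either $\phi(r)=r^\beta$ with $2<\beta<3$, or $\phi(r)=r^2\log r$. There exist a function $f\in C^3$ with a nondegenerate minimizer at $0$, a set $\mathcal D$ with $\sum_{y\in\mathcal D}|y|^2<\infty$, and pairs $(\mathcal Y_i,r_i)$ with $r_i\to0$, for which (A1), (A2) and the straddling condition of (A3) hold with $\Lambda=3$, but*

$$\limsup_{i\to\infty}|\nabla m_{\mathcal Y_i}(0)|/r_i=\infty.$$

*Proof.* For the thin-plate spline, read $\beta=2$ below. Start with the set

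$$\mathcal P=\{ie_j/3:\ i\in\{-1,0,1,2\},\ 1\le j\le n\}.$$

The interpolation system on $\mathcal P$ is nonsingular. Hence there are weights with $\sum_p\nu_p=0$ and $\sum_p\nu_pp=e_1$, and an affine function $P$, such that

$$g=\sum_{p\in\mathcal P}\nu_p\phi(|\cdot-p|)+P$$

vanishes on $\mathcal P$. The function $g$ is real analytic off $\mathcal P$ and singular wherever $\nu_p\ne0$. It is therefore not constant on any open set. (For $n=1$, continue it from an interval into the upper half-plane.) After a small translation of $\mathcal P$ and $g$, we have $0\notin\mathcal P\subset B(0,1)$ and $\nabla g(0)\ne0$, and $\mathcal P$ still straddles $0$ at spacing $1/3$.

Let $X$ be the Banach space of $C^3$ functions that are bounded together with their derivatives up to order three and satisfy $f(0)=0$, $\nabla f(0)=0$. Fix a finite set $\mathcal Z\supset\mathcal P$ with $0\notin\mathcal Z$. Choose weights on it with $\sum_y\sigma_y=0$ and $\sum_y\sigma_yy=-e_1$. Let $u$ be $\sum_y\sigma_y\phi(|\cdot-y|)$ minus its first-order Taylor polynomial at $0$. For small $r$, the function

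$$m=u+r^{\beta-1}g(\cdot/r)$$

is a model of the form (2.1), with weights $\sigma$ on $\mathcal Z$ and $\nu/r$ on $r\mathcal P$. For the thin-plate spline, this uses the fact that $\sum_p\nu_p|x-rp|^2$ is affine in $x$.

On $r\mathcal P$ the model agrees with $u$, which is smooth near $0$. Its values on $\mathcal Z$ are $O(\log(1/r))$, because $g(x)=O(|x|^{\beta-1}\log|x|)$ at infinity. Hence $m$ interpolates an element of $X$ of norm $O(\log(1/r))$. Since $\nabla m(0)=r^{\beta-2}\nabla g(0)$, the linear map

$$X\ni f\mapsto\nabla m_{\mathcal Z\cup r\mathcal P}(0)/r$$

has norm at least $c_{\mathcal Z}\,r^{\beta-3}/\log(1/r)$, which tends to infinity as $r\to0$.

Put $\mathcal Y_0=\mathcal P$ and $r_0=1$. Define $\mathcal Y_i=\mathcal Y_{i-1}\cup r_i\mathcal P$, with $r_i\le r_{i-1}/2$ so small that the corresponding map has norm at least $i$. Let $\mathcal D=\bigcup_i\mathcal Y_i$. The geometric conditions then hold. By the uniform boundedness principle, these maps are unbounded at some $f\in X$. By linearity they remain unbounded at $f+M|x|^2$ for all but at most one $M$, and a large $M$ makes $0$ a nondegenerate minimizer. □

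## 7 Conclusions and Perspectives

We have shown that RBF models with a linear tail can give superlinear convergence at a nondegenerate minimizer with Lipschitz Hessian, using $O(n)$ evaluations per iteration. The points must be retained, but they need not be separated, and no subset needs to be poised for quadratic interpolation. Under the standing hypotheses of Theorem 4.3, the radial functions considered fall into three classes:

1. For $r^\beta$ with $3<\beta<4$, the estimates (4.5) and (4.6) need only the affine independence already used to certify fully linear models.
2. For the cubic, they hold when the points also straddle the minimizer, and they can fail otherwise.
3. For $r^\beta$ with $2<\beta<3$, and for the thin-plate spline, (4.5) can fail even with straddling.

The results are asymptotic and assume exact arithmetic. We have not tracked how the constants depend on $n$, and we have not addressed the conditioning of the growing interpolation systems. Theorem 5.1 concerns Algorithm 1, and it makes no claim about ORBIT with its pivot test and bounded number of points. Proposition 6.2 refutes an estimate, but it does not rule out superlinear convergence for every algorithm based on those radial functions.

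The exponents between $3$ and $4$ are covered by the global theory in [19] but were not among those tested there. Our analysis suggests that a choice such as $r^{7/2}$ deserves a numerical comparison with the cubic.

## References

[1] A.J. Booker, J.E. Dennis, Jr., P.D. Frank, D.B. Serafini, V. Torczon, and M.W. Trosset, *A rigorous framework for optimization of expensive functions by surrogates*, Struct. Optim., 17 (1999), pp. 1–13.

[2] C.G. Broyden, J.E. Dennis, Jr., and J.J. Moré, *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl., 12 (1973), pp. 223–245.

[3] A. Chaudhry and K. Scheinberg, *On complexity of model-based derivative-free methods*, arXiv:2510.14935, 2025.

[4] C. de Boor, *On cubic spline functions that vanish at all knots*, Adv. Math., 20 (1976), pp. 1–17.

[5] J.E. Dennis, Jr. and J.J. Moré, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comp., 28 (1974), pp. 549–560.

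[6] S. Eilertsen, *On weighted fractional integral inequalities*, J. Funct. Anal., 185 (2001), pp. 342–366.

[7] T. Hangelbroek, *The penalized Lebesgue constant for surface spline interpolation*, arXiv:0911.1815, 2009.

[8] A. Iske, *On the approximation order and numerical stability of local Lagrange interpolation by polyharmonic splines*, in Modern Developments in Multivariate Approximation, Birkhäuser, 2003.

[9] Q. Jin and A. Mokhtari, *Non-asymptotic superlinear convergence of standard quasi-Newton methods*, arXiv:2003.13607, 2020.

[10] T.G. Kolda, R.M. Lewis, and V. Torczon, *Optimization by direct search: New perspectives on some classical and modern methods*, SIAM Rev., 45 (2003), pp. 385–482.

[11] J. Larson, M. Menickelly, and S.M. Wild, *Derivative-free optimization methods*, Acta Numer., 28 (2019), pp. 287–404.

[12] S. Mayboroda and V. Maz'ya, *Regularity of solutions to the polyharmonic equation in general domains*, Invent. Math., 196 (2014), pp. 1–68; arXiv:1206.0081.

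[13] R. Oeuvray and M. Bierlaire, *BOOSTERS: A derivative-free algorithm based on radial basis functions*, Int. J. Model. Simul., 29 (2009), pp. 26–36.

[14] A. Rodomanov and Yu. Nesterov, *Rates of superlinear convergence for classical quasi-Newton methods*, Math. Prog., 194 (2022), pp. 159–190.

[15] E.M. Stein and G. Weiss, *Introduction to Fourier Analysis on Euclidean Spaces*, Princeton University Press, 1971.

[16] G.N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.

[17] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.

[18] S.M. Wild, R.G. Regis, and C.A. Shoemaker, *ORBIT: Optimization by radial basis function interpolation in trust-regions*, SIAM J. Sci. Comput., 30 (2008), pp. 3197–3219.

[19] S.M. Wild and C. Shoemaker, *Global convergence of radial basis function trust region derivative-free algorithms*, SIAM J. Optim., 21 (2011), pp. 761–781.
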